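# RelayCoPS: Optimal Regret for LLM Agents that Learn by Sampling Their Own Experiences

Claude

*Autonomous unpublished manuscript*

## Abstract

Experience-assisted agents such as CoPS (Yang et al., 2024) store their past trials, sample a few of them for each new task, and let a large language model (LLM) act on the sample. We ask how fast such an agent can learn the best action with the best possible LLM. In the bandit setting the answer is governed by $\rho$, the ratio of the second-best success probability to the best. With a frozen LLM and a fixed number of retrieved experiences, every agent that learns on all instances has regret exponent at least $\rho$. Retrieving one success and repeating it attains this bound. We then let the agent follow an arbitrary schedule and retrieve $t^\kappa$ experiences in round $t$, where $0<\kappa<1/2$. The optimal exponent is exactly $(1-2\kappa)\rho$ for a two-armed bandit, and exactly $(1-2\kappa)\rho/(1+\rho)$ when there are at least $1+1/(2\kappa)$ actions. Both values are attained by a new algorithm, RelayCoPS, which retrieves only successes. For any number of states and actions, subpolynomial regret is possible if and only if $\kappa\ge1/2$.

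## 1 Introduction

An LLM agent can improve without parameter updates by placing its earlier trials in its prompt. CoPS (Yang et al., 2024) keeps a memory bank of experiences $\tau$ and, for each task, draws $k$ of them independently from
$$
\hat p(\tau)\propto r(\tau)\exp(-d(\tau,\xi)).\tag{1.1}
$$
Here $r$ is the reward, $d$ is a distance, and $\xi$ is a reference experience supplied by a decoder. The LLM acts on the sample. In the online setting the resulting trial joins the bank.

The guarantees of Yang et al. concern variants whose selection step evaluates expected rewards, and they compare the selected retrieval distribution with the best one in a candidate class. They do not say how quickly the loop built on (1.1) finds the best *action*. The bank contains everything a classical bandit algorithm needs for logarithmic regret. The agent, however, sees only a sample, and a rarely played action is rarely retrieved. This leads to the following question:

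> *How fast can an agent learn if it sees its past only through sampled experiences?*

We answer it with matching lower and upper bounds. Our contributions are as follows.

- For frozen agents, which include CoPS with any LLM, any distance and any fixed $k$, the optimal regret exponent is $\rho$ (Theorem 4.1). If two actions succeed with probabilities $0.8$ and $0.72$, no frozen agent that learns on all instances has regret $O(T^{0.89})$.

- We prove almost sure lower bounds for agents whose LLM, retrieval weights and sample size vary with time (Theorem 4.2). The proof compares the contents of two coupled memory banks.

- We propose RelayCoPS, which matches these bounds both for two actions and for many actions (Theorem 4.3 and Corollary 4.4). Perhaps surprisingly, additional bad actions *lower* the optimal exponent, because the agent can store information by playing them.

**Notations.** Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem and on the fixed parameters of the agent, but not on time. Inequalities between vectors or matrices are entrywise, and $\mathrm{spr}$ denotes the spectral radius.

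## 2 Related Work

### 2.1 Experience-Assisted Agents

Besides CoPS, Monea et al. (2024) prompt an LLM with a random subset of its past successes, and find empirically that omitting failures works best. Wang et al. (2026) advocate storing raw trajectories in preference to inferred abstractions. Asadolahi et al. (2026) analyze a mean-field model in which wrongly graded memories reproduce themselves. In our setting all rewards are recorded correctly, and the obstruction comes from sampling alone.

### 2.2 Urns and Learning from Samples

The closest mathematical result concerns the randomly reinforced urn (Durham et al., 1998), which is the rule "retrieve one success and repeat it." For two actions, May and Flournoy (2009, Theorem 3.2) show that the number of inferior plays divided by $T^\rho$ has a positive finite limit almost surely. The upper bound in Theorem 4.1 is a version of this known rate in expectation. What is new there is that no other frozen rule does better. The last step of that proof follows the classical argument that an urn can be trapped by a stable point (Hill et al., 1980; Pemantle, 2007).

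Learning from sampled predecessors is also studied in economics. Schlag (1998) identifies optimal imitation rules by their one-step improvement. Wolitzky (2018) studies the long-run efficiency of Bayesian agents who sample outcomes, and Heller and Mohlin (2018) relate sample size to the persistence of initial behavior. Larson (2015) shows that old actions can slow Gaussian social learning. To our knowledge, the optimal regret over all decision rules has not been determined for this kind of access to history.

### 2.3 Theory of Bandits

From Lai and Robbins (1985) we borrow the device of raising one inferior mean just above the best mean. Their information argument gives a logarithmic bound, whereas ours is polynomial. Bandits with limited memory have been studied from Cover (1968) to Huang et al. (2026). Our alternation of tests with much longer exploitation periods follows Cover's use of a clock. Those learners have a small memory that they can overwrite. Ours has an unlimited memory that it can only extend and sample.

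## 3 Methodology

### 3.1 Preliminary

As in the theoretical part of Yang et al. (2024), each trial has one step. There is a finite state space $\mathtt S$ and an action space $\mathtt A=\{1,\dots,K\}$ with $K\ge2$. A state represents a class of tasks with common success probabilities. States are drawn independently from a distribution $\nu$ with full support.

An *instance* is a table $\mu\in(0,1)^{\mathtt S\times\mathtt A}$ with a unique best action $a^*(s)$ in each state. Playing $a$ in state $s$ gives a Bernoulli reward with mean $\mu(s,a)$. We set
$$
\rho=\rho(\mu)=\max_{s}\max_{a\ne a^*(s)}\frac{\mu(s,a)}{\mu(s,a^*(s))}\in(0,1).
$$

**Memory Bank.** An experience is a triple $z=(s,a,r)$. It is a *success* if $r=1$. It is *good* if $a=a^*(s)$ and *bad* otherwise. The bank $\mathcal D_t$ consists of the first $t$ experiences and a finite initial bank $\mathcal D_0$. The initial bank does not depend on $\mu$ and contains a success for every state. Let $N_z(t)$ be the number of copies of $z$ in $\mathcal D_t$, and let $N(t)$ be the total number of bad experiences.

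**Retrieval.** In round $t+1$, with state $s$, the agent uses weights $w(z)\in[0,W]$, where $W$ is a constant and $w(s,a,1)\ge1$ for all $a$. It draws a context $\mathcal T$ of $k_t$ independent experiences from
$$
\hat p(z)\propto w(z)N_z(t),
$$
and plays $a\sim\mathrm{LLM}(\cdot\mid\mathcal T,s)$. The LLM is an arbitrary probability kernel. We consider two classes of agents.

- A **frozen agent** has a fixed $k$, a fixed LLM, and weights $w(\cdot\mid s,\xi)$ whose support does not depend on $\xi$. The reference experience $\xi$ is either always the latest stored experience with state $s$, or always a fresh draw from a fixed decoder $\mathtt{Dec}(\cdot\mid s)$. After rescaling, (1.1) has this form.

- A **scheduled agent** has $k_t$, $w_t(\cdot\mid s)$ and $\mathrm{LLM}_t$ depending arbitrarily on $t$. It has *budget* $\kappa$ if $k_t\le t^{\kappa+o(1)}$.

**Regret.** The regret and its exponent are
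$$
R_T(\mu)=\mathbb E\sum_{t=1}^T\big[\mu(s_t,a^*(s_t))-\mu(s_t,a_t)\big],\qquad \mathsf e(\mu)=\limsup_{T\to\infty}\frac{\log(1+R_T(\mu))}{\log T}.
$$
An agent is *consistent* if $R_T(\mu)=o(T)$ for every instance.

### 3.2 Proposed Method

RelayCoPS takes a budget $\kappa\in(0,1/2]$ and a gain $g$. We require either $g=0$, or $0<g<1/2-\kappa$ with $g\le(K-2)\kappa$.

Let $n_j=2^{j!}$ and $J=K-2$. Epoch $j$ consists of the rounds $t+1$ with $n_j\le t<n_{j+1}$. In this epoch we write
$$
n=n_j,\qquad m=n^{1/j},\qquad H=n^{\max\{1-2\kappa,\,1/\sqrt j\}},\qquad k=\lfloor\sqrt{n/H}\rfloor,
$$
$$
\Gamma=\lfloor n^{g/J}\rfloor\ \ (\Gamma=1\text{ if }g=0),\qquad G=\Gamma^J,\qquad \ell=\lceil\log_2(H/G)\rceil.
$$
From some epoch $j_0\ge5$ onward, $\max\{\ell,\Gamma,5\}\le k\le n^\kappa$. Before epoch $j_0$ the agent plays uniformly at random.

---

**Algorithm 1** RelayCoPS, round $t+1$ of epoch $j$

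Retrieve $k$ independent uniform samples from the stored successes with the current state. Let $o$ be the most frequent action among them, with ties broken by index. Let the *candidate* be $b=1+(j\bmod K)$.

1. **Seed** ($n\le t<n+m$). Play $b$.
2. **Amplify** ($n+m\le t<2n$). Play $b$ if it occurs among the first $\ell$ samples. Otherwise play $o$.
3. **Relay** ($2n\le t<3n$). If $o=b$, play $o$. Otherwise let $u_1<\dots<u_J$ be the actions other than $o$ and $b$, set $u_{J+1}=b$, and draw $i$ uniformly from $\{0,\dots,J\}$.
   - If $i=0$ and $b$ occurs at least twice, play $u_1$.
   - If $i\ge1$ and $u_i$ occurs among the first $\Gamma$ samples, play $u_{i+1}$.
   - In all other cases play $o$.
4. **Alarm** ($3n\le t<jn$). If two different actions each occur at least twice, play uniformly at random. Otherwise play $o$.
5. **Exploit** ($jn\le t<n_{j+1}$). Play $o$.

---

We explain the design informally, ignoring subpolynomial factors.

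**Amplification.** The candidate is too rare for its mean to be estimated from one context. Phase 2 multiplies its number of stored successes by $(H/G)^{\mu(s,b)/\mu(s,o)}$. The count therefore exceeds $H/G$ when the candidate is better than the incumbent $o$.

**Collisions.** An action with $y$ stored successes is retrieved twice in about $n(ky/n)^2=y^2/H$ of $n$ rounds. These collisions produce runaway growth once $y>H$. Phase 4 thus detects a count of $n/k^2$, well below the count $n/k$ needed to appear in a typical context.

**Relay.** Phase 3 passes the collision count through the unused actions, each of which multiplies it by $\Gamma$. This lowers the threshold for runaway growth from $H$ to $H/G$, at a cost of $G$ bad plays.

## 4 Theoretical Framework of Learning from Sampled Experiences

### 4.1 Frozen Agents

**Theorem 4.1.**

(a) *Let $\mu'$ be an instance that agrees with $\mu$ on all pairs $(s,a^*(s))$ optimal for $\mu$, but has a different best action in some state. Put*
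$$
\theta=\min_{s,a}\min\Big\{\frac{\mu(s,a)}{\mu'(s,a)},\ \frac{1-\mu(s,a)}{1-\mu'(s,a)}\Big\}.
$$
*Every frozen agent with $R_T(\mu')=o(T)$ has $\mathsf e(\mu)\ge\theta$. In particular, every consistent frozen agent has $\mathsf e(\mu)\ge\rho(\mu)$ on every instance.*

(b) *Suppose $\mathcal D_0$ contains a success for every pair $(s,a)$. The agent that retrieves one uniform success with the current state and repeats its action has $R_T(\mu)=O(T^{\rho(\mu)})$ on every instance.*

*Proof.* See Appendix A.1. ∎

Theorem 4.1 has two implications for agent design.

- A stronger LLM, a larger fixed $k$, access to failures and similarity weighting cannot improve on the exponent obtained by copying one success.
- Part (a) involves only two instances. It therefore also applies to structured families in which experiences transfer between states, whenever the family contains such a pair.

### 4.2 Scheduled Agents

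We now allow a clock and a growing context.

**Theorem 4.2.** *Consider a consistent scheduled agent with budget $\kappa\in[0,1/2)$. On every instance, almost surely,*
$$
\limsup_{T\to\infty}\frac{\log N(T)}{\log T}\ \ge\ (1-2\kappa)\frac{\rho}{1+\rho}.
$$
*If $|\mathtt S|=1$ and $K=2$, the right side can be replaced by $(1-2\kappa)\rho$. The same lower bounds hold for $\mathsf e(\mu)$.*

*Proof.* See Appendix A.2. ∎

**Theorem 4.3.** *RelayCoPS has budget $\kappa$ and satisfies, on every instance,*
$$
\mathsf e(\mu)\le\max\{g,\ (1-2\kappa-g)\rho(\mu)\}.
$$
*In particular, it is consistent.*

*Proof.* See Appendix A.3. ∎

Let $\mathsf e^*_\kappa(\mu)$ be the infimum of $\mathsf e(\mu)$ over consistent scheduled agents with budget $\kappa$.

**Corollary 4.4.** *We have $\mathsf e_\kappa^*(\mu)=0$ if and only if $\kappa\ge1/2$. For $0<\kappa<1/2$,*
$$
\mathsf e^*_\kappa(\mu)=\begin{cases}(1-2\kappa)\rho&\text{if }|\mathtt S|=1\text{ and }K=2,\\[4pt](1-2\kappa)\dfrac{\rho}{1+\rho}&\text{if }K\ge1+\dfrac1{2\kappa}.\end{cases}
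$$
*For all other $\mathtt S$ and $K$, it lies between these two values.*

*Proof.* The lower bounds are Theorem 4.2. In the second case, apply Theorem 4.3 with $g=(1-2\kappa)\rho/(1+\rho)$. This is allowed because $g<1/2-\kappa\le(K-2)\kappa$, and both terms of the maximum equal $g$. For the other upper bounds take $g=0$ and budget $\min\{\kappa,1/2\}$. ∎

These results describe what a longer context provides.

- With two actions and $k=T^\kappa$, the optimal regret is $(T/k^2)^\rho$ at the level of exponents. One agent attains it on all instances simultaneously.
- For $1/4\le\kappa<1/2$, adding a third action that is worse than both others strictly lowers the optimal exponent. Here $g$ is tuned to $\rho$, although every admissible $g$ gives a consistent agent.

## 5 Conclusion, Limitation and Future Work

We determined the optimal regret exponent of agents that learn by sampling their own experiences. It equals $\rho$ for frozen agents such as CoPS. For scheduled agents it vanishes exactly when the context size reaches $t^{1/2}$ on the polynomial scale.

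The results are asymptotic. The lower bounds hold along a sequence of horizons, and RelayCoPS is designed to prove attainability rather than for deployment. We assume one-step trials, bounded retrieval weights, and a bank without deletions, timestamps or written notes. Retrievers that compute statistics of the whole bank fall outside the model, as do agents that combine a clock with a history-dependent decoder.

We leave open the exact exponent of scheduled agents in the remaining cases of Corollary 4.4, and whether the many-action exponent can be attained without tuning $g$. It would also be useful to quantify how much forgetting or stored reflections can help.

## A Additional Details in Section 4

We generate rewards as $r_t=\mathbf 1\{U_t\le\mu(s_t,a_t)\}$ with independent uniform variables $U_t$, and write $\mathcal F_t$ for the past after $t$ rounds. The words "good" and "bad", and the symbol $a^*$, always refer to $\mu$, even when the agent runs on $\mu'$. Since all means lie in $(0,1)$, the laws of a finite history under any two instances are equivalent.

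We will use the following consequence of Markov's inequality and the Borel–Cantelli lemma along powers of two, which applies because $N$ is nondecreasing and $\mathbb EN(t)\le C(1+R_t)$:
$$
\mathsf e(\mu)<\alpha\quad\Longrightarrow\quad\text{almost surely, }N(t)\le t^\alpha\text{ for all large }t.\tag{A.1}
$$
We also need a standard concentration bound.

**Lemma A.1.** *Let $X_i\in[0,1]$ be adapted, with conditional means $p_i$. Let $\eta\in(0,1]$ and $x>0$. With probability at least $1-2e^{-x}$, for all $t$,*
$$
\Big|\sum_{i\le t}(X_i-p_i)\Big|\le\eta\sum_{i\le t}p_i+\frac x\eta.
$$

*Proof.* Since $e^{\pm\eta X_i}\le1\pm\eta X_i+\eta^2X_i$, both processes $\exp(\pm\eta\sum(X_i-p_i)-\eta^2\sum p_i)$ are supermartingales. Apply the maximal inequality for nonnegative supermartingales. ∎

### A.1 Proof of Theorem 4.1

**Part (a).** Suppose $\mathsf e(\mu)<\alpha<\theta$, and note that $\theta<1$. We show that the regret on $\mu'$ is linear.

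Let $\bar x$ be the law of one experience when $a^*$ is played. It is the same under $\mu$ and $\mu'$. Put $x(t)=(N_z(t)/t)_z$. By (A.1) and the strong law, $x(t)\to\bar x$ almost surely under $\mu$.

Let $\mathcal B$ be the set of bad experiences that appear in the bank with positive probability. This set is the same under both instances. If it is empty, the regret on $\mu'$ is linear, so assume otherwise. Write $\mathbf N(t)=(N_z(t))_{z\in\mathcal B}$.

*Step 1: good contexts produce good actions.* If a context consists of good experiences with positive weight at $s$, then the LLM plays $a^*(s)$ with probability one. Otherwise, since $x(t)\to\bar x$ and there are finitely many reference experiences, the conditional probability of a bad play would eventually be bounded below. Lemma A.1 would then make $N(t)$ linear under $\mu$.

*Step 2: linearization.* For $z=(s,a,r)$ and $y$ in $\mathcal B$, and $w=w(\cdot\mid s,\xi)$, define
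$$
M_{zy}(\xi)=\nu(s)\,\mathbb P_\mu(r\mid s,a)\,\frac{w(y)}{\langle w,\bar x\rangle}\sum_{i=1}^k\mathbb E\,\mathrm{LLM}(a\mid\mathcal T^{i\to y},s).
$$
Here $\mathcal T$ has independent entries with law proportional to $w\bar x$, and $\mathcal T^{i\to y}$ has its $i$th entry replaced by $y$.

Suppose $\|x(t)-\bar x\|_1\le2\delta$ with $\delta$ small. Split the contexts according to whether they have zero, one or several bad entries. By Step 1, given the past and the reference experience for $s$, round $t+1$ produces $z$ with probability
$$
\frac{1+O(\delta)}t\big(M(\xi)\mathbf N(t)\big)_z+\zeta,\qquad 0\le\zeta\le C\delta\,\frac{N(t)}t.\tag{A.2}
$$

Let $M_{zy}=\mathbb EM_{zy}(\xi)$. In this expectation $\xi$ is a decoder draw or, for an agent using the latest experience, the result of playing $a^*(s)$ at $s$. We claim that for every $\epsilon>0$ there are an integer $h$ and $\delta>0$ such that, for large $t$ with $\|x(t)-\bar x\|_1\le\delta$,
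$$
(1-\epsilon)\frac htM\mathbf N(t)\le\mathbb E[\mathbf N(t+h)-\mathbf N(t)\mid\mathcal F_t]\le\frac ht\big(M\mathbf N(t)+\epsilon N(t)\mathbf 1\big).\tag{A.3}
$$

Indeed, $x$ stays within $2\delta$ of $\bar x$ during these $h$ rounds. Iterating (A.2) gives $\mathbb E[N(t+h)-N(t)\mid\mathcal F_t]\le ChN(t)/t$, so a bad play occurs in the block with probability $O(h\delta)$. After $i$ rounds of the block, the reference experience for $s$ is therefore within total variation distance $(1-\nu(s))^i+O(h\delta)$ of the law defining $M$.

Now sum (A.2) over the block. The upper bound in (A.3) follows with $\epsilon=O(1/h+h\delta+h/t)$. So does the lower bound, because counts never decrease, $\zeta\ge0$, and the positive entries of $M$ are bounded away from zero. Taking $h$ large and then $\delta$ small proves the claim.

The same argument gives (A.3) under $\mu'$, with a matrix $M'$. Only the factor $\mathbb P_\mu(r\mid s,a)$ changes, so $M'\le M/\theta$.

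*Step 3: $\mathrm{spr}(M)\le\alpha$.* Suppose $\lambda=\mathrm{spr}(M)>0$, and let $v\ge0$ be a corresponding left eigenvector. Put $V_i=v^\top\mathbf N(ih)$. By the definition of $\mathcal B$, with positive probability $V_i>0$ for all large $i$.

Set $X_i=(V_{i+1}-V_i)/V_i$ when $V_i>0$, and $X_i=0$ otherwise. These variables are nonnegative and uniformly bounded. On the above event, (A.3) shows that their conditional means are eventually at least $(1-\epsilon)\lambda/i$. Lemma A.1, after rescaling, gives
$$
\sum_{i<I}X_i\ge(1-2\epsilon)\lambda\log I-O(1).
$$
Hence $V_i\to\infty$ and $X_i\to0$, so $\log V_I=(1+o(1))\sum_{i<I}X_i$. Since $V_I=O(I^\alpha)$ and $\epsilon$ is arbitrary, $\lambda\le\alpha$.

*Step 4: the agent is trapped under $\mu'$.* We now have $\mathrm{spr}(M')\le\alpha/\theta<1$. Put $v^\top=\mathbf 1^\top\sum_{i\ge0}(M')^i$, so that $v\ge\mathbf 1$ and $v^\top M'=v^\top-\mathbf 1^\top$. Use (A.3) under $\mu'$ with $\epsilon\le1/\|v\|_1$ and $\delta<\min_s\nu(s)/2$. Along multiples of $h$, the process $v^\top\mathbf N(t)/t$ is then a supermartingale until the first such time with $\|x(t)-\bar x\|_1>\delta$.

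Take $\delta'$ much smaller than $\delta$, and let $t_1$ be a large multiple of $h$. The event $\|x(t_1)-\bar x\|_1\le\delta'$ has positive probability under $\mu$, hence under $\mu'$. Conditionally on it, each of the following has probability at least $3/4$.

- By the maximal inequality, $N(t)/t\le\delta/4$ at all multiples of $h$ from $t_1$ up to and including the exit time.
- By the strong law, the bank obtained by playing $a^*$ after $t_1$ has normalized counts within $\delta/2$ of $\bar x$ forever.

The normalized counts of the two banks differ by at most $2N(t)/t$ in $\ell_1$. On both events, therefore, the exit never occurs, and $\limsup N(t)/t\le\delta/4$. A state where $\mu'$ has a different best action occurs with frequency greater than $2\delta$. Thus $R_T(\mu')=\Omega(T)$.

For the last assertion of (a), take a pair $(s,b)$ attaining $\rho$ and raise its mean to just above $\mu(s,a^*(s))$. Then $\theta$ is arbitrarily close to $\rho$.

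**Part (b).** Fix $s$ and $a\ne a^*(s)$. Let $Y_a$, $Y_*$ and $Y$ count the stored successes at $s$ with action $a$, with action $a^*(s)$, and in total. Put $\rho_a=\mu(s,a)/\mu(s,a^*(s))$ and
$$
f(y)=\prod_{i=1}^{y-1}(1-\rho_a/i)\ge cy^{-\rho_a}.
$$
The conditional drift of $Y_af(Y_*)$ is
$$
\frac{\nu(s)}{Y}\,Y_af(Y_*)\big[\mu(s,a)-\rho_a\mu(s,a^*(s))\big]=0.
$$
Since $Y_*(T)\le T+|\mathcal D_0|$, we get $\mathbb EY_a(T)\le CT^{\rho_a}$. The expected number of plays of $(s,a)$ equals $\mathbb E[Y_a(T)-Y_a(0)]/\mu(s,a)$. Summing over pairs completes the proof. ∎

### A.2 Proof of Theorem 4.2

We first show that a consistent agent never abandons an action.

**Lemma A.2.** *For a consistent agent, almost surely $N_z(t)\to\infty$ for every $z$.*

*Proof.* Let $F$ be the event that $(s,a)$ is not played after round $u$. Let $\mu'$ differ from $\mu$ at most at $(s,a)$ and make $a$ optimal at $s$. On $F$, the likelihood ratio of $\mu'$ to $\mu$ over any number of rounds is at least $c^u$. Hence $\mathbb P_{\mu'}(F)\ge c^u\mathbb P_\mu(F)$. Consistency forces $\mathbb P_{\mu'}(F)=0$. So each pair is played infinitely often, and both of its rewards occur infinitely often. ∎

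*Proof of Theorem 4.2.* Let $d=1$ if $|\mathtt S|=1$ and $K=2$, and let $d=2$ otherwise. If the almost sure bound fails, there is $\alpha>0$ with
$$
2\kappa+\alpha(1/\rho-1)+d\alpha<1
$$
such that, with positive probability, $N(t)\le t^\alpha$ for all large $t$.

Take $(s_0,b)$ attaining $\rho$. Obtain $\mu'$ by raising its mean to just above $\mu(s_0,a^*(s_0))$, and put $\theta=\mu(s_0,b)/\mu'(s_0,b)$. For a small $\eta\in(0,1)$ and bad $z$, define
$$
\lambda_z=\begin{cases}(1+\eta)^3/\theta&\text{if }z=(s_0,b,1),\\(1+\eta)^3&\text{otherwise,}\end{cases}\qquad\gamma=\alpha\sum_{z\text{ bad}}(\lambda_z-1).
$$
Choose $\theta$ close to $\rho$ and $\eta$ small, so that
$$
2\kappa+\gamma+d\alpha<1.\tag{A.4}
$$

*Step 1: two coupled runs.* Run the agent twice with the same states, the same $U_t$ and the same internal randomness. The first run uses $\mu$. The second, marked by primes, uses $\mu$ for $t_0$ rounds and $\mu'$ afterwards. Its law is equivalent to that of a run on $\mu'$. The runs coincide up to $t_0$, and they store the same experience whenever both play $a^*$. Hence
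$$
\sum_z|N_z(t)-N'_z(t)|\le2\big(N(t)+N'(t)\big).\tag{A.5}
$$

Let $q_z(t)$ be the conditional probability that round $t+1$ produces $z$, and put $Q_z(t)=1+\sum_{i<t}q_z(i)$. Define $q_z'$ and $Q_z'$ likewise. For all large $t_0$, with positive probability, the following hold for every $t\ge t_0$:

1. $N(t)\le t^\alpha$;
2. $N_z(t)\ge ct$ for every good $z$;
3. $N_z(t)/Q_z(t)$ and $N'_z(t)/Q'_z(t)$ lie in $[(1+\eta)^{-1},1+\eta]$ for every bad $z$.

Indeed, the probability of (1) has a positive limit as $t_0\to\infty$. By the strong law, the probability that (1) holds and (2) fails tends to zero. Lemmas A.1 and A.2 give $Q'_z(t_0)=Q_z(t_0)\to\infty$ almost surely. Since the bound in Lemma A.1 does not depend on $t_0$, the probability of (3) tends to one.

We work on this event. No constant below depends on $t_0$.

*Step 2: comparison in one round.* Put
$$
\Phi_t=\max\Big\{1,\ \max_{z\text{ bad}}\frac{Q'_z(t)}{Q_z(t)}\Big\},\qquad C_0=e\,2^{\gamma/\alpha}.
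$$
We prove by induction that $\Phi_t\le C_0t^\gamma$ for all $t\ge t_0$. We have $\Phi_{t_0}=1$. Assume the bound up to time $t$. By (3),
$$
N'_z(t)\le(1+\eta)^2\Phi_tN_z(t)\quad\text{for every bad }z.\tag{A.6}
$$
In particular $N'(t)\le Ct^{\alpha+\gamma}$.

By (2) and (A.5), the counts of each good experience in the two banks agree up to a factor $1+O(t^{\alpha+\gamma-1})$. The same holds for the normalizing constants $\sum_zw_t(z\mid s)N_z(t)$, which are at least $ct$. Moreover $k_tt^{\alpha+\gamma-1}\to0$ by (A.4).

It follows that, for large $t_0$, a context with at most one bad entry is at most $(1+\eta)^3\Phi_t$ times as likely in the second run as in the first. In the second run, contexts with several bad entries have total probability at most
$$
\chi_t=C\big(k_t\Phi_tN(t)/t\big)^2.
$$
Both runs use the same kernel $\mathrm{LLM}_t$. The only reward probability that increases is that of $(s_0,b,1)$, by the factor $1/\theta$. Therefore
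$$
q'_z(t)\le\lambda_z\Phi_tq_z(t)+\chi_t\quad\text{for every bad }z.
$$

*Step 3: summation.* The last inequality gives
$$
Q'_z(t+1)\le\Phi_t\big[Q_z(t+1)+(\lambda_z-1)q_z(t)\big]+\chi_t.
$$
Using $\log(1+x)\le x$ and $q_z(t)/Q_z(t+1)\le\log\big(Q_z(t+1)/Q_z(t)\big)$, we obtain
$$
\log\frac{\Phi_{t+1}}{\Phi_t}\le\sum_{z\text{ bad}}(\lambda_z-1)\log\frac{Q_z(t+1)}{Q_z(t)}+\frac{Ck_t^2\,\Phi_t\,N(t)^2}{t^2\min_{z\text{ bad}}Q_z(t)}.\tag{A.7}
$$

We always have $Q_z\ge1$. When $d=1$ there are only two bad experiences, and their values of $q_z$ have a constant ratio. In that case (3) gives $N(t)\le C\min_{z\text{ bad}}Q_z(t)$. In both cases the last term of (A.7) is at most $t^{2\kappa+\gamma+d\alpha-2+o(1)}$. By (A.4), the sum of these bounds over $t\ge t_0$ is at most $1$ when $t_0$ is large.

Summing (A.7) from $t_0$ to $t$, and using $Q_z(t+1)\le2(t+1)^\alpha$, yields
$$
\Phi_{t+1}\le e\prod_{z\text{ bad}}Q_z(t+1)^{\lambda_z-1}\le C_0(t+1)^\gamma.
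$$
This completes the induction.

Thus, with positive probability, $N'(t)=O(t^{\alpha+\gamma})=o(t)$. By equivalence of laws, a run on $\mu'$ plays its optimal pair $(s_0,b)$ only $o(t)$ times with positive probability. This contradicts consistency. The bounds on $\mathsf e(\mu)$ follow from (A.1). ∎

### A.3 Proof of Theorem 4.3

The budget claim follows from $k\le n^\kappa$. Fix a state $s$, and abbreviate $\nu=\nu(s)$, $\mu_a=\mu(s,a)$ and $a^*=a^*(s)$. The subscript $*$ stands for $a^*$.

Let $Y_a(t)$ count the stored successes of $(s,a)$, and put $Y=\sum_aY_a$. Let $p_a(t)$ be the probability of playing $a$ in round $t+1$, given the past and given that the state is $s$. Define
$$
\Lambda_a(t,t')=\nu\mu_a\sum_{i=t}^{t'-1}p_a(i).
$$

Throughout, $j$ is sufficiently large. Put $\eta=j^{-2}$ and $L=j^2\log^2n$. The definitions give $n^\eta=m^{1/j}$, $j\le\log n$ and $n/(4H)\le k^2\le n/H$. Also, for every fixed $C$ and all large $j$,
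$$
m\ge\log^Cn,\qquad\min\{k,\ H/G^2,\ (H/G)^{1-\rho}\}\ge m^C.\tag{A.8}
$$

Let $\mathcal E_j$ be the event that, for all $a$ and all $0\le t\le t'\le n_{j+1}$,
$$
|Y_a(t')-Y_a(t)-\Lambda_a(t,t')|\le\eta\Lambda_a(t,t')+L.\tag{A.9}
$$
Lemma A.1 and a union bound give $\mathbb P(\mathcal E_j^c)\le2K(n_{j+1}+1)e^{-\log^2n_j}$. On $\mathcal E_j$,
$$
ct\le Y(t)\le(1+2\eta)\nu\mu_*t\qquad(n\le t\le n_{j+1}).\tag{A.10}
$$

Say that $a^*$ *leads* if $Y_a\le\frac{1+\rho}2Y_*$ for all $a\ne a^*$. In that case Hoeffding's inequality gives $\mathbb P(o\ne a^*)\le Ke^{-ck}\le1/n_{j+1}$. We call the event $o\ne a^*$ a *mode error*. While $a^*$ leads, mode errors contribute at most $1$ to any $\Lambda_a$ over the epoch.

Say that epoch $j$ starts *clean* if $Y_a(n_j)\le m^2$ for all $a\ne a^*$. For epoch $j+1$ this threshold equals $n_j^2$. The first lemma shows that the algorithm recovers from any history.

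**Lemma A.3.** *If $b=a^*$ in epoch $j$ and $\mathcal E_j$ holds, then epoch $j+1$ starts clean.*

*Proof.* We first show that
$$
Y_a(jn)\le(\rho+o(1))Y_*(jn)\quad\text{for all }a\ne a^*.\tag{A.11}
$$
Let $y(t)$ be the second largest of the counts $Y_a(t)$, and put $\bar H=H\sqrt m$. A *window* consists of $\Delta=\lfloor n/\log^2n\rfloor$ consecutive rounds.

*Case 1: $y(3n)\ge\bar H$.* Let $\phi_t$ be the probability that the condition of the Alarm phase holds. It suffices that the most common action appear twice in the first half of the context, and the second most common twice in the other half. Hence, for $3n\le t\le4n$,
$$
\phi_t\ge c\min\{1,ky(t)/n\}^2\ge c\min\{1,\sqrt m\,y(t)/n\}.
$$
Every action has $p_a(t)\ge\phi_t/K$. By (A.8) and (A.9), in a window starting at $t$ every count, and therefore $y$, increases by at least $\min\{c\Delta,y(t)\}$. There are $\Omega(\log^2n)$ windows in $[3n,4n]$, so $y(4n)\ge c\Delta$.

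For $4n\le t<jn$, two actions now have retrieval probability at least $c/(j\log^2n)$. Thus $\phi_t=1-o(1)$ uniformly. By (A.9), $Y_a(jn)=(1+o(1))\nu\mu_ajn/K$ for every $a$, which gives (A.11).

*Case 2: $y(3n)<\bar H$.* Let $\hat a$ have the largest count at time $n$. This count is at least $cn>\bar H$, so every other count stays below $\bar H$ on $[n,3n]$. The other actions then have retrieval probability $O(\sqrt m/k^2)$.

We claim that $\hat a=a^*$. Suppose not, and recall that $b=a^*$. The Seed phase gives $Y_b(n+m)\ge cm$. During the Amplify phase $\ell Y_b/Y\le\eta$, so $p_b\ge(1-\eta)\ell Y_b/Y$. By (A.9) and (A.10),
$$
Y_b(t')\ge cm+\sum_{t=n+m}^{t'-1}(1-4\eta)\frac\ell t\,Y_b(t)\qquad(n+m\le t'\le2n).
$$
Iterating this inequality gives
$$
Y_b(2n)\ge cm\prod_{t=n+m}^{2n-1}\Big(1+\frac{(1-4\eta)\ell}t\Big)\ge cm\,2^{(1-4\eta)\ell}\ge cm^{1-4/j}\frac HG\ge\frac{\bar H}G.
$$

In the Relay phase, consider contexts in which all but one or two entries have action $\hat a$. They have $o=\hat a$, so they determine the same list $u_1,\dots,u_{J+1}$. Since $(Y_{\hat a}/Y)^k\ge1/2$, they give
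$$
p_{u_1}\ge\frac{cY_b^2}{nH},\qquad p_{u_{i+1}}\ge\frac{c\,\Gamma\,Y_{u_i}}n\quad(1\le i\le J).
$$
Suppose $Y_b=v\ge\bar H/G$ at the start of a window. Induction on $i\le J+1$ shows that after $i$ windows
$$
Y_{u_i}\ge\frac{c\,\Gamma^{i-1}v^2}{H\log^{2i}n}.
$$
The error $L$ in (A.9) is absorbed here because $v^2/H\ge m$. At $i=J+1$ we get $Y_b\ge c\sqrt m\,v/\log^{2J+2}n\ge2v$. So $Y_b$ doubles $\Omega(\log^2n)$ times before round $3n$, which is impossible. This proves $\hat a=a^*$.

In particular $a^*$ leads at time $3n$. As long as it leads in the Alarm phase, $p_a\le p_*+1/n_{j+1}$, and so $\Lambda_a(3n,t)\le\rho\Lambda_*(3n,t)+1$. By (A.9),
$$
Y_a(t)\le\bar H+\frac{1+\eta}{1-\eta}\,\rho\,(Y_*(t)+L)+L+2=(\rho+o(1))Y_*(t).
$$
By induction on $t$ the lead persists, and (A.11) follows.

In both cases $a^*$ enters the Exploit phase with the margin (A.11) and with $Y_*\ge cn$. While it leads, each other count increases by at most $L+2$, so it never loses the lead. Hence $Y_a(n_{j+1})\le Y(jn)+L+2\le n^2$ for $a\ne a^*$. ∎

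The second lemma bounds the cost of a test.

**Lemma A.4.** *If epoch $j$ starts clean and $\mathcal E_j$ holds, then for all $a\ne a^*$,*
$$
Y_a(n_{j+1})\le B_j:=m^4\max\{G,(H/G)^\rho\}.
$$
*In particular, epoch $j+1$ starts clean.*

*Proof.* Write $B=B_j$. By (A.8),
$$
B\le\frac H{Gm}\le\frac nm,\qquad\max\Big\{\frac{B^2}H,\ 2m^2\Big\}\le\frac B{Gm}.\tag{A.12}
$$
Let $\sigma$ be the first time in $[n,n_{j+1}]$ at which a suboptimal count exceeds $B$, with $\sigma=n_{j+1}$ if there is none. We bound counts at times up to $\sigma$, using $p_a(t)$ only for $t<\sigma$.

For $n\le t<\sigma$, (A.9) gives $\Lambda_a(0,t)\le CB$ for $a\ne a^*$. Hence $\sum_{i<t}p_*(i)\ge t-CB$, and (A.9) gives $Y_*(t)\ge(1-2\eta)\nu\mu_*t$. In particular $a^*$ leads.

If $b=a^*$, suboptimal actions are played in the first three phases only through mode errors. Their counts then stay below $2m^2$ until time $3n$.

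Now let $b\ne a^*$. The Seed phase adds at most $m$ to $Y_b$. In the Amplify phase $p_b\le\ell Y_b/Y$ apart from mode errors, so
$$
Y_b(t')\le3m^2+\sum_{t=n+m}^{t'-1}(1+4\eta)\rho\,\frac\ell t\,Y_b(t).
$$
Up to time $2n$, therefore,
$$
Y_b\le3m^2\,2^{(1+4\eta)\rho\ell}\le Cm^{2+4/j}(H/G)^\rho\le B/m.
$$
The other suboptimal counts are at most $2m^2$ during this period.

In the Relay phase, apart from mode errors,
$$
p_{u_1}\le(kY_b/Y)^2\le\frac{CB^2}{nH},\qquad p_{u_{i+1}}\le\frac{C\,\Gamma\,Y_{u_i}}n.
$$
By (A.9), (A.12) and induction on $i$, we have $Y_{u_i}\le C\Gamma^{i-1}B/(Gm)$ for $1\le i\le J$ throughout this phase. Likewise $Y_b$ increases by at most $C\Gamma^JB/(Gm)=CB/m$.

So for either value of $b$, all suboptimal counts are at most $CB/m$ up to time $3n$. The condition of the Alarm phase requires a repeated suboptimal action, and thus has probability at most $Ck^2B^2/t^2$. The sum of these probabilities over $t\ge3n$ is at most $CB^2/H\le CB/m$. The Exploit phase contributes only mode errors.

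Consequently $Y_a(\sigma)\le CB/m\le B$ for all $a\ne a^*$. No suboptimal count exceeds $B$ during the epoch. ∎

*Proof of Theorem 4.3.* Let $n_j\le T\le n_{j+1}$. One of the epochs $j-K,\dots,j-1$ has candidate $a^*$. On $\mathcal E_{j-K}\cap\dots\cap\mathcal E_j$, Lemmas A.3 and A.4 show that epoch $j$ starts clean and that $Y_a(T)\le B_j$ for all $a\ne a^*$.

This intersection fails with probability at most $1/n_{j+1}$, because $((j-K)!)^2/(j+1)!\to\infty$. Since $Y_a(T)\le T+|\mathcal D_0|$ always holds,
$$
\mathbb EY_a(T)\le B_j+C\le T^{\max\{g,\,(1-2\kappa-g)\rho\}+o(1)}.
$$
The expected number of plays of $(s,a)$ is at most $\mathbb EY_a(T)/\mu_a$. Summing over states and suboptimal actions proves the theorem. ∎

## References

Asadolahi, M., Amini, A., Talebi, S., Farhadi, A. and Zamanifar, A. (2026). Memory reward inflation in self-improving LLM agents. arXiv:2608.00017.

Cover, T. M. (1968). A note on the two-armed bandit problem with finite memory. *Information and Control* 12.

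Durham, S. D., Flournoy, N. and Li, W. (1998). A sequential design for maximizing the probability of a favourable response. *Canadian Journal of Statistics* 26.

Heller, Y. and Mohlin, E. (2018). Social learning and the shadow of the past. *Journal of Economic Theory* 177.

Hill, B. M., Lane, D. and Sudderth, W. (1980). A strong law for some generalized urn processes. *Annals of Probability* 8.

Huang, R., Lyu, Z., Zhu, X. and Huang, Z. (2026). Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.

Larson, N. (2015). Inertia in social learning from a summary statistic. *Journal of Economic Theory* 159.

May, C. and Flournoy, N. (2009). Asymptotics in response-adaptive designs generated by a two-color, randomly reinforced urn. *Annals of Statistics* 37, 1058–1078.

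Monea, G., Bosselut, A., Brantley, K. and Artzi, Y. (2024). LLMs are in-context bandit reinforcement learners. arXiv:2410.05362.

Pemantle, R. (2007). A survey of random processes with reinforcement. *Probability Surveys* 4.

Schlag, K. H. (1998). Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits. *Journal of Economic Theory* 78.

Wang, R., Panaganti, K. and Zhou, D. (2026). More memory, worse agents: Error reproduction and anti-persistence in LLM agents. arXiv:2610.27406.

Wolitzky, A. (2018). Learning from others' outcomes. *American Economic Review* 108.

Yang, C., Zhao, C., Gu, Q. and Zhou, D. (2024). CoPS: Empowering LLM agents with provable cross-task experience sharing. arXiv:2410.16670.
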